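# THE BIT COST OF DISTRIBUTED MAX-VAR GENERALIZED CCA FOR INDEPENDENT RANDOM VIEWS: SHARP LIMITS ATTAINED BY ERROR FEEDBACK

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In distributed MAX-VAR generalized canonical correlation analysis (GCCA), several nodes hold different views of $J$ entities, and a server learns $K$ common components. Error feedback lets the nodes use few bits per number, but how many bits are necessary in total? This work answers the question for independent, rotation-invariant random views, with the numbers of views and components fixed and $J\to\infty$. Under a regularity condition at the top of the spectrum, reaching optimality gap $\varepsilon$ costs $(c+o(1))J\sqrt{K(K+1)(2K+1)/\varepsilon}$ bits as $\varepsilon\to0$, with an explicit constant $c$. The formula allows any number of views of unequal sizes, and it also covers distributed principal component analysis of isotropic Gaussian data. For two Gaussian views with $J/2$ features each, the whole trade-off is determined: bringing every component's objective down to $(1-\sin\theta)/2$ costs $(\theta\tan\theta/\ln2+o(1))JK$ bits. The lower bounds hold for all interactive protocols. They are attained by an error feedback algorithm with random codebooks.

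***Index Terms*—** Distributed GCCA, error feedback, communication complexity, rate-distortion theory.

## 1. INTRODUCTION

*Generalized canonical correlation analysis* (GCCA) extracts a shared low-dimensional representation from several views of the same entities. Its MAX-VAR formulation [1] is an eigenvalue problem for a sum of matrices, one per view, which makes it well suited to distributed computation [2]. The main obstacle is communication, since every node uploads a tall matrix in every iteration.

Shrestha and Fu [3, 4] reduced this overhead using *error feedback* (EF), a technique from gradient compression [5]. In their experiments, three bits per variable matched full precision, while two bits caused divergence. This raises two questions. How many bits does MAX-VAR GCCA really need? Could a design unrelated to EF do better?

Existing theory answers neither. Analyses of noisy power methods, e.g., [6], concern particular algorithms. Query lower bounds [7–9] count matrix-vector products, whereas a node may send any function of its data. Bit lower bounds for distributed principal component analysis (PCA) and optimization [10–12] hold for all protocols, but do not identify leading constants. The closest exact result is by Lin, Kostina and Hassibi [13]. They prove that differential quantization is optimal among quantized gradient methods with one worker, and leave the multi-worker case open.

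We answer both questions for independent, rotation-invariant random views in high dimension. Theorem 1 gives the cost of a near-optimal solution, including its leading constant, when the spectral edge is regular. Theorem 2 gives the cost at every accuracy for two half-dimensional Gaussian views. In both cases an EF algorithm is optimal among all protocols. For Gaussian views of equal size and one component, the limit is $1/(2\ln2)\approx0.72$ bits for each real number that the Lanczos method would upload.

The proofs adapt several known ideas: conditioning to reduce variances [14], maximum-entropy matrix completion [15], phase estimates of Sturm–Prüfer type for Volterra operators [16], and the invariance argument behind state evolution [17]. The reduction of arbitrary protocols to linear ones is in the spirit of the block Krylov reduction for queries [8].

## 2. PROBLEM STATEMENT

Node $i\in\{1,\dots,I\}$, $I\ge2$, holds a view $X_i\in\mathbb R^{J\times N_i}$. MAX-VAR GCCA solves

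$$\min_{G,\{Q_i\}}\ \sum_{i=1}^I\tfrac12\|X_iQ_i-G\|_F^2\quad\text{subject to }G^\top G=\mathbf I,\tag{1}$$

with $G\in\mathbb R^{J\times K}$. Put $P_i=X_iX_i^\dagger$ and $P=\sum_iP_i$. After minimizing over the $Q_i$, the objective equals $\frac12(IK-\operatorname{tr}G^\top PG)$. Ridge regularization leads to the same trace maximization with $P_i=X_i(X_i^\top X_i+\nu\mathbf I)^{-1}X_i^\top$, and PCA to $P_i=X_iX_i^\top$.

**Protocols.** The nodes send bits to the server one at a time. The transcript so far determines who speaks next. Each bit may depend arbitrarily on the speaker's data and the transcript. Shared and private randomness are allowed. The server finally outputs an orthonormal $G$. We count the worst-case total number of uplink bits. Downlink, rounds and computation are unlimited.

**Data model.** We keep $I$ and $K$ fixed and let $J\to\infty$.

**(A1)** The nodes' data are independent, and $P_i=O_i\Lambda_iO_i^\top$, where $O_i$ is Haar orthogonal and independent of the diagonal matrix $\Lambda_i$. The spectral distribution of $P_i$ converges in probability, in the $\infty$-Wasserstein distance, to a compactly supported law $\mu_i$ that is not a point mass.

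Write $h_i$ for a random variable with law $\mu_i$.

**(A2) Regular edge.** There are $g>0$ and $\omega_i>\max\operatorname{supp}\mu_i$ such that

$$\rho_i=\frac1{g(\omega_i-h_i)},\qquad p_i=1-\frac1{\mathbb E\rho_i^2}$$

satisfy $\mathbb E\rho_i=1$ for all $i$ and $\sum_ip_i=1$.

Under (A2), define

$$s_i=\sqrt{p_i(1-p_i)},\qquad \gamma_i=g\,\frac{\mathbb E\rho_i^3-(\mathbb E\rho_i^2)^2}{(\mathbb E\rho_i^2)^3}>0,$$

$$\Sigma=\sum_is_i,\qquad\Gamma=\sum_i\gamma_i,\qquad\lambda_\star=\sum_i\omega_i-\frac{I-1}g .$$

The number $\lambda_\star$ is the right edge of the limiting spectrum of $P$, which is the free convolution of the $\mu_i$. The proofs do not use this fact. They show directly that $K\lambda_\star$ is the supremum of the values of $\operatorname{tr}G^\top PG$ reachable with $O(J)$ bits. We call $K\lambda_\star-\operatorname{tr}G^\top PG$ the *optimality gap*.

**Gaussian views.** Let $X_i$ have i.i.d. $\mathcal N(0,1/J)$ entries, with $N_i=\alpha_iJ$. Then (A1) holds for all three choices of $P_i$, where for (1) we take $\alpha_i<1$. To check (A2), solve $\mathbb E\rho_i=1$ for $\omega_i$ and increase $g$ from $0$.

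- For (1), $\mu_i$ is Bernoulli$(\alpha_i)$, and $p_i$ moves continuously from $0$ to $1-\alpha_i$. So (A2) holds if $\sum_i(1-\alpha_i)>1$.
- For ridge regularization and PCA, $\mu_i$ has a square-root edge, and $p_i\to1$ as $\omega_i$ approaches it. So (A2) always holds.

## 3. PROPOSED APPROACH

### 3.1. Error Feedback in [3]

In `CuteMaxVar` [3], node $i$ fits $X_iQ_i$ to the current iterate, subtracts the server's estimate of this fit, and quantizes the difference. We keep this structure with two changes. The target of the fit may be any linear combination of earlier messages. The estimate that is subtracted is the projection onto all earlier messages.

### 3.2. Proposed: Error Feedback with Full Memory

Divide the support of each $\mu_i$ into finitely many intervals, called *cells*. A cell $\ell$ of node $i$ has mass $q_\ell>0$ and mean $\bar h_\ell$. Group the sorted eigenvectors of $P_i$ accordingly, into groups of deterministic sizes $n_\ell=q_\ell J+O(1)$. Let $\Pi_\ell$ be the projector onto group $\ell$. By (A1), with the sum taken over the cells of node $i$,

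$$\Big\|P_i-\sum_\ell\bar h_\ell\Pi_\ell\Big\|\le\text{(largest cell length)}+o(1)\quad\text{in probability}.\tag{2}$$

**Algorithm 1.** The parameters are owners $o(1),\dots,o(m)$, coefficients $a_k(h)\in\mathbb R^{k-1}$, numbers $r_k\in[0,1)$, and an orthonormal $U\in\mathbb R^{m\times K}$. None of them depends on $J$. Start from an empty matrix $E$. For $k=1,\dots,m$:

1. Node $o(k)$ forms $\Delta=(\mathbf I-EE^\top)\sum_\ell\Pi_\ell E\,a_k(\bar h_\ell)$, summing over its own cells.
2. It uploads the index of the unit vector $e_k=\mathcal C_{r_k}(\Delta)$.
3. The server broadcasts this index, and everyone sets $E\leftarrow[E,e_k]$.

The output is $G=EU$.

For Problem (1), the projectors are $P_i$ and $\mathbf I-P_i$. Step 1 then reads $\Delta=X_iQ_i-EE^\top X_iQ_i$, where $Q_i$ is the least-squares fit to $E(a_k(1)-a_k(0))$. This is an EF residual.

### 3.3. Choice of Compressor

Using fresh shared randomness, $\mathcal C_r$ draws $\lceil(1-r^2)^{-J/2}\rceil$ uniform unit vectors orthogonal to $E$. It returns the one with the largest inner product with $\Delta$. A spherical cap at correlation $r$ has measure $(1-r^2)^{J/2}e^{o(J)}$. Hence, for $\Delta\ne0$,

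$$\mathcal C_r(\Delta)=\hat r\,\Delta/\|\Delta\|+\sqrt{1-\hat r^2}\,v,\tag{3}$$

where $\hat r\to r$ in probability and $v$ is a uniform unit vector orthogonal to $E$ and $\Delta$.

### 3.4. Optimality Analysis

We first reduce the problem to one that does not involve $J$. A *design* consists of owners $o(1),\dots,o(m)$, an orthonormal $U\in\mathbb R^{m\times K}$, and step functions $M_i(h)\succ0$ of size $m\times m$, such that

$$\mathbb EM_i(h_i)=\mathbf I,\qquad[M_i(h)-\mathbf I]_{ab}=0\ \text{ unless }o(\max\{a,b\})=i.\tag{4}$$

Informally, $M_i(h)$ is the normalized Gram matrix of the messages inside the eigenspace of $P_i$ at $h$. The zero pattern says that a new message can be adapted only to its sender's data. The *cost* and *value* of a design are

$$\Psi=-\tfrac12\sum_i\mathbb E\ln\det M_i(h_i),\qquad\mathcal V=\sum_i\mathbb E\big[h_i\,U^\top M_i(h_i)U\big].$$

**Proposition 1.** *Assume (A1), and fix $\zeta>0$.*

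*(a) For every design, Algorithm 1 with suitable parameters sends at most $(\Psi+\zeta)J/\ln2$ bits for large $J$, and $\|G^\top PG-\mathcal V\|\le\zeta$ with probability tending to one.*

*(b) Let $\mathcal S$ be a set of matrices and $p_0>0$. Suppose that, for infinitely many $J$, some protocol with at most $RJ/\ln2$ bits achieves $G^\top PG\in\mathcal S$ with probability at least $p_0$. Then some design has $\Psi\le R+\zeta$ and value within $\zeta$ of $\mathcal S$.*

The *bit cost* of a target is the infimum of all $B$ such that protocols with $BJ$ bits meet the target with probability tending to one. Our main results evaluate it.

**Theorem 1.** *Assume (A1) and (A2). The bit cost of the target $\operatorname{tr}G^\top PG\ge K\lambda_\star-\varepsilon$ satisfies, as $\varepsilon\to0$,*

$$\mathsf B(\varepsilon)=(1+o(1))\,\frac{\pi}{2\ln2}\,\frac{\Sigma^2}{\sqrt\Gamma}\,\sqrt{\frac{K(K+1)(2K+1)}{6\,\varepsilon}} .$$

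**Theorem 2.** *Consider Problem (1) with two independent Gaussian views and $N_1=N_2=J/2$. For every $\theta\in(0,\pi/2)$, the bit cost of the target $G^\top PG\succeq(1+\sin\theta)\mathbf I$ is exactly*

$$K\,\theta\tan\theta/\ln2 .$$

The target in Theorem 2 says that every unit vector in the range of $G$ has MAX-VAR objective at most $(1-\sin\theta)/2$. This is the boundary case $\sum_i(1-\alpha_i)=1$, which Theorem 1 does not cover.

Algorithm 1 attains both limits. Both lower bounds hold for any fixed positive success probability, and therefore apply to every protocol with a worst-case accuracy guarantee. The proofs are in the appendices.

## 4. NUMERICAL RESULTS

This section evaluates the formulas. No simulation is involved.

**MAX-VAR with Gaussian views.** For Bernoulli spectra, $\gamma_i=s_i^3/\sqrt{\alpha_i(1-\alpha_i)}$. If all $\alpha_i$ equal $\alpha<1-1/I$, then $p_i=1/I$. With $b=\sqrt{(I-1)\alpha(1-\alpha)}$,

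$$\lambda_\star=\big(\sqrt{(I-1)\alpha}+\sqrt{1-\alpha}\big)^2,\qquad\Sigma^2/\sqrt\Gamma=I\sqrt b .$$

Here $b$ is also the limiting off-diagonal entry of the Lanczos matrix of $P$, so $T$ Lanczos iterations leave a gap of about $b\pi^2/T^2$. For $K=1$, Theorem 1 then reads $\mathsf B\approx IT/(2\ln2)$. The optimal scheme spreads these bits over many low-rate steps.

**PCA with Gaussian data.** Let $a=\sum_i\alpha_i$. Then $g=1/(1+\sqrt a)$, $p_i=\alpha_i/a$, $\Gamma=a^{-1/2}$ and $\lambda_\star=(1+\sqrt a)^2$. For equal shares, $\Sigma^2/\sqrt\Gamma=(I-1)a^{1/4}$.

**The setting of Theorem 2, with $K=1$.** The matrix $P-\mathbf I$ has the arcsine spectrum, so $T$ Lanczos iterations reach $\sin\theta=\cos(\pi/(2T+2))$.

| Objective (1) | Lanczos iterations $T$ | Lanczos at 32 bits (bits per entity) | Optimum (bits per entity) | Optimum divided by $2T$ |
|---|---|---|---|---|
| $10^{-1}$ | 2 | 128 | 1.78 | 0.45 |
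| $10^{-2}$ | 7 | 448 | 9.74 | 0.70 |
| $10^{-3}$ | 24 | 1536 | 34.3 | 0.72 |
| $10^{-4}$ | 78 | 4992 | 112 | 0.72 |

## 5. CONCLUSION

For independent rotation-invariant views with a regular edge, we found the asymptotic bit cost of near-optimal MAX-VAR GCCA, including its constant. For two half-dimensional Gaussian views, we found the full trade-off between bits and accuracy. In both settings no interactive protocol improves on error feedback. The upper bounds use exponentially large codebooks, and they do not cover correlated views. Correlation gives each node side information about the others, and the exact cost in that case is not addressed here.

## APPENDIX A. PROOF OF PROPOSITION 1

Take the cells so short that the errors in (2) sum to less than $\zeta/2$. Refining the cells of a design changes neither its cost nor its value. Write $C_i=M_i-\mathbf I$. Since $\mathbb EC_i=0$,

$$\Psi=\sum_i\mathbb E\operatorname{tr}f(C_i),\qquad f(x)=\tfrac12\big(x-\ln(1+x)\big).$$

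The function $f$ is convex and nonnegative. For fixed cells, a bound on $\Psi$ bounds each $\|C_i(h)\|_F$ and confines the eigenvalues to a compact subset of $(-1,\infty)$, independently of $m$.

### A.1. Part (a)

**Normal form.** Replace each step by $n$ consecutive copies, using $C_i\otimes\mathbf 1\mathbf 1^\top/n$ and $U\otimes\mathbf 1/\sqrt n$. This preserves (4), the cost and the value. Each column of $C_i$ now has norm $O(n^{-1/2})$, and each diagonal entry is $O(1/n)$.

Go through the steps in order. At step $k$, with owner $i$, let $M(h)$ be the current leading block of $M_i(h)$ of size $k-1$. Let $c(h)$ hold the first $k-1$ entries of column $k$. Set

$$a_k=M^{-1}c,\qquad r_k^2=\mathbb E[c^\top M^{-1}c],\qquad[M_i]_{kk}\leftarrow c^\top M^{-1}c+1-r_k^2 .\tag{5}$$

The new diagonal entry has mean one. As long as $M^{-1}$ is bounded, the entry changes by $O(1/n)$. All changes are diagonal, so their total operator norm is $O(1/n)$, and $M^{-1}$ stays bounded by induction. Their total Frobenius norm is $O(n^{-1/2})$, so the cost and value change by $O(n^{-1/2})$. Fix $n$ large.

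The Schur complement at step $k$ is now $1-r_k^2$ for the owner and $1$ for the other nodes. Thus $\Psi=-\frac12\sum_k\ln(1-r_k^2)$, and Algorithm 1 sends $\Psi J/\ln2+O(1)$ bits.

**State evolution.** We show by induction on the steps that, for every cell $\ell$ of every node $i$, the matrix $E^\top\Pi_\ell E$ converges in probability to the leading block of $q_\ell M_i(\bar h_\ell)$. Together with (2), this proves (a).

We also maintain the following invariant. Conditionally on $E$, the nodes' families of projectors are independent, and each family is invariant in law under orthogonal maps fixing the columns of $E$.

The rule that produces $e_k$ is equivariant and uses only the owner's projectors. So, given $E$, the vector $e_k$ is uniform on the unit sphere of $E^\perp$ and independent of the other nodes. Conditioning on $e_k$ preserves the invariant. For a cell of a non-owner, we obtain $E^\top\Pi_\ell e_k\to0$ and $e_k^\top\Pi_\ell e_k\to q_\ell$, as (4) requires.

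For the owner, $E^\top\sum_\ell\Pi_\ell Ea_k(\bar h_\ell)\to\mathbb Ec=0$. Therefore, with $c$ and $M$ evaluated at $\bar h_\ell$,

$$E^\top\Pi_\ell\Delta\to q_\ell c,\qquad\Delta^\top\Pi_\ell\Delta\to q_\ell c^\top M^{-1}c,\qquad\|\Delta\|\to r_k .$$

By (3), $E^\top\Pi_\ell e_k\to q_\ell c$ and $e_k^\top\Pi_\ell e_k\to q_\ell(c^\top M^{-1}c+1-r_k^2)$, which matches (5). If $r_k=0$, then $c=0$ and $e_k$ is uniform, so the same limits hold. ∎

### A.2. Part (b)

Fix all coins so that the success probability remains at least $p_0$. We may assume that node $i$ knows $O_i$ and that at least one bit is sent. Put $Z_\ell=(J/n_\ell)\Pi_\ell-\mathbf I$, a bounded matrix with mean zero. Constants may depend on the cells, $R$ and $p_0$.

We use two standard facts.

*Concentration* [18, Ch. 5]. A centered $1$-Lipschitz function $\varphi$ on $SO(J)$ satisfies $\mathbb Ee^{t\varphi}\le e^{O(t^2/J)}$. Apply this to $\operatorname{tr}(AZ_\ell)$ with $\|A\|_F=1$. By Jensen's inequality, an event of probability $q$ has $\|\mathbb E[Z_\ell\mid\text{event}]\|_F^2=O(\ln(1/q)/J)$. Averaging over the transcripts of any protocol with $O(J)$ bits gives

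$$\mathbb E\sum_\ell\|\mathbb E[Z_\ell\mid\text{transcript}]\|_F^2=O(1).\tag{6}$$

*The matrix Dirichlet law* [19, Ch. 6]. For a fixed orthonormal $E\in\mathbb R^{J\times m}$, the matrices $E^\top\Pi_\ell E$ of one node have joint density proportional to $\prod_\ell\det(E^\top\Pi_\ell E)^{(n_\ell-m-1)/2}$. Define

$$\Psi_J(E)=\sum_\ell\frac{n_\ell}J\operatorname{tr}f(E^\top Z_\ell E),$$

summing over the cells of all nodes. This depends only on the range of $E$. For bounded $m$, the joint density over all nodes is $\exp(-(J+O(1))\Psi_J+o(J))$ on a bounded domain. So, for fixed $x>0$,

$$\Pr[\Psi_J(E)\ge x]\le e^{-xJ+o(J)} .\tag{7}$$

**Step 1: Make conditional variances small.** Given any partial transcript, the nodes' data remain independent, and a new bit changes only the speaker's conditional law. We enforce

$$\operatorname{Var}(a^\top Z_\ell b\mid\text{transcript})\le J^{-1/4}\quad\text{for all }\ell\text{ and all unit }a,b.\tag{8}$$

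This holds initially. After each original bit, and while (8) fails, the speaker takes a violating triple determined by the transcript. It announces whether $a^\top Z_\ell b$ exceeds its conditional mean. We allow at most $J^{3/4}$ extra bits in total.

A bounded variable with variance $v$ has mean absolute deviation $\Omega(v)$. So each extra bit raises the conditional expectation of the sum in (6) by $\Omega(J^{-1/2})$. The expected number of extra bits is therefore $O(J^{1/2})$, and the cap is reached with probability $o(1)$.

Call an original bit together with its extra bits a *turn*. Let $\bar Z_\ell(t)$ be the conditional mean of $Z_\ell$ after $t$ turns.

**Step 2: Form epochs.** Fix a small $\delta>0$, and put $\tau_0=0$. Let $\tau_k$ be the first turn after $\tau_{k-1}$ at which some $\|\bar Z_\ell(t)-\bar Z_\ell(\tau_{k-1})\|_F$ exceeds $\delta$, or the protocol ends. Put $D_{\ell,k}=\bar Z_\ell(\tau_k)-\bar Z_\ell(\tau_{k-1})$.

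Martingale increments are orthogonal. By (6) and Markov's inequality, there is a constant $b_0$, independent of $\delta$, such that

$$\sum_{\ell,k}\|D_{\ell,k}\|_F^2\le b_0\tag{9}$$

with probability at least $1-p_0/2$. In that case there are at most $b_0\delta^{-2}+1$ epochs.

Call epoch $k$ *heavy* if some $\|D_{\ell,k}\|_F>\delta^{1/3}$, and *light* otherwise. Under (9), at most $b_0\delta^{-2/3}$ epochs are heavy. In every epoch, $\|D_{\ell,k}\|_F\le\delta$ for the cells of all nodes except the last speaker.

**Step 3: Extract a subspace.** Fix $\eta>0$, much smaller than $\delta$. Start from $\mathcal W_0=\{0\}$. Obtain $\mathcal W_k$ from $\mathcal W_{k-1}$ by adding all eigenvectors of the $D_{\ell,k}$ whose eigenvalues exceed $\eta$ in modulus. In the last epoch, also add the columns of $G$.

The space $\mathcal W_k$ is determined by the transcript up to $\tau_k$. Under (9), its dimension is at most $b_0\eta^{-2}+K$. Let $\Phi_k$ be its projector, and put $\Omega_k=\Phi_k-\Phi_{k-1}$.

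Outside an event of probability $o(1)$, (9) implies that for all $k$, and all cells $\ell,\ell'$ of different nodes,

$$\|\Phi_k(Z_\ell-\bar Z_\ell(\tau_k))\Phi_k\|\le\eta,\qquad\|\Phi_{k-1}D_{\ell,k}D_{\ell',k}\Phi_{k-1}\|\le\eta.\tag{10}$$

The first bound is Chebyshev's inequality with (8), applied at $\tau_k$ to boundedly many entries. For the second, take unit $a,b\in\mathcal W_{k-1}$ and consider

$$a^\top\big(Z_\ell-\bar Z_\ell(\tau_{k-1})\big)\big(Z_{\ell'}-\bar Z_{\ell'}(\tau_{k-1})\big)b .$$

By conditional independence and (8), its second moment given the transcript at $\tau_{k-1}$ is $O(J^{-1/4})$. By conditional independence again, its mean given the transcript at $\tau_k$ is $a^\top D_{\ell,k}D_{\ell',k}b$. Jensen's and Chebyshev's inequalities give the second bound.

There are at most $e^{RJ+o(J)}$ transcripts. By (7) and a union bound, the final subspace has $\Psi_J\le R+\zeta/2$ under (9), outside another event of probability $o(1)$. For large $J$, we can therefore fix an outcome on which this bound, (2), (9) and (10) hold and the protocol succeeds.

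**Step 4: Assign owners.** By construction, $\|\Omega_k\bar Z_\ell(\tau_{k-1})\|\le k\eta$ and $\|(\mathbf I-\Phi_k)D_{\ell,k}\|\le\eta$. The first bound in (10), used at $k-1$ and at $k$, gives $\|\Phi_{k-1}D_{\ell,k}\Phi_{k-1}\|\le2\eta$. Hence, in operator norm,

$$\Omega_kZ_\ell\Phi_k=\Omega_kD_{\ell,k}\Phi_k+O_\delta(\eta),\qquad\Omega_kZ_\ell\Phi_{k-1}=D_{\ell,k}\Phi_{k-1}+O_\delta(\eta).\tag{11}$$

In a heavy epoch, assign the whole range of $\Omega_k$ to the last speaker.

In a light epoch, let $B_i$ be the concatenation of the blocks $\Omega_kZ_\ell\Phi_{k-1}$ over the cells of node $i$. By (10) and (11), $\|B_i^\top B_j\|\le\beta$ for $i\ne j$, with $\beta=O_\delta(\eta)$. Assign to node 1 the span of the left singular vectors of $B_1$ with singular value above $\sqrt\beta$. Every other $B_j$ has a component of norm at most $\sqrt\beta$ in this span, and $B_1$ has a component of norm at most $\sqrt\beta$ outside it.

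Project this span out, which at most doubles $\beta$, and repeat with the next node. The last node receives what remains of the range of $\Omega_k$. Each $B_i$ then has norm $O_\delta(\sqrt\eta)$ outside the part assigned to node $i$.

**Step 5: Delete entries.** Choose an orthonormal basis $E$ adapted to these parts, ordered by epoch. Put $U=E^\top G$ and $C_\ell=E^\top Z_\ell E$. For each cell of node $i$, set the following blocks and their transposes to zero:

- in each light epoch, the diagonal block $\Omega_kZ_\ell\Omega_k$;
- in each light epoch, the rows of $\Omega_kZ_\ell\Phi_{k-1}$ not owned by $i$;
- in each heavy epoch not owned by $i$, the block $\Omega_kZ_\ell\Phi_k$.

The resulting matrices $C'_\ell=C_\ell-H_\ell$ have the zero pattern in (4). For each node they still satisfy $\sum_\ell n_\ell C'_\ell=0$. The first group of deleted blocks is block diagonal, so (11) gives

$$\|H_\ell\|\le\delta^{1/3}+2\delta\cdot b_0\delta^{-2/3}+O_\delta(\sqrt\eta).$$

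Since $C'_\ell$ and $H_\ell$ have disjoint supports, $\operatorname{tr}(C'_\ell H_\ell)=0$. Also $f'(x)=x/2+O(x^2)$ on the relevant compact interval. By convexity,

$$\operatorname{tr}f(C'_\ell)\le\operatorname{tr}f(C_\ell)-\operatorname{tr}\big(f'(C'_\ell)H_\ell\big)\le\operatorname{tr}f(C_\ell)+O\big(\|C_\ell\|_F^2\,\|H_\ell\|\big).$$

Choose $\delta$, and then $\eta$, so small that the cost rises and the value changes by less than $\zeta/4$. Finally, let $J\to\infty$ along a subsequence on which $m$ and the owners are constant, and $U$ and the $C'_\ell$ converge. The limits $M_i(\bar h_\ell)=\mathbf I+C'_\ell$ form the required design. ∎

## APPENDIX B. TWO LEMMAS

For $0\prec T'\preceq T$, any $W$, and $\delta>0$,

$$\frac{\det T}{\det T'}\ge\frac{\det(W^\top TW+\delta\mathbf I)}{\det(W^\top T'W+\delta\mathbf I)}.\tag{12}$$

Indeed, $\det(W^\top TW+\delta\mathbf I)/\det T$ is proportional to $\det(T^{-1}+WW^\top/\delta)$, which decreases in $T$. For $F_i\succ0$, the identity $y^\top F^{-1}y=\max_v(2v^\top y-v^\top Fv)$ gives

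$$\sum_iy_i^\top F_i^{-1}y_i\ge\Big(\sum_iy_i\Big)^\top\Big(\sum_iF_i\Big)^{-1}\Big(\sum_iy_i\Big).\tag{13}$$

The first lemma replaces the large matrices of a design by $K\times K$ states. Here and in Appendix C, steps are numbered in **reverse** order of transmission, so the maximum in (4) becomes a minimum.

A *plan* consists of owners, vectors $u_b\in\mathbb R^K$ with $\sum_bu_bu_b^\top=\mathbf I$, and mean-zero functions $x_{ib}(h_i)\in\mathbb R^K$ for $i\ne o(b)$. Its *buffers* start from $V_i(0)=0$ and evolve by

$$V_i(b)-V_i(b-1)=\begin{cases}u_bu_b^\top,&o(b)=i,\\-\mathbb E\,x_{ib}x_{ib}^\top,&o(b)\ne i.\end{cases}$$

Put $w_{ib}=x_{ib}-(\rho_i-1)u_b$ for $i\ne o(b)$, and $w_{ib}=0$ for $i=o(b)$.

**Lemma 1.** *Assume (A2).*

*(a) Every design yields a plan in which the $u_b$ are the rows of $U$ and all $V_i(b)\succeq0$. For all $\delta_i>0$,*

$$\Psi\ge\frac12\sum_i\sum_{b:\,o(b)\ne i}\ln\frac{\det(V_i(b-1)+\delta_i\mathbf I)}{\det(V_i(b)+\delta_i\mathbf I)}.\tag{14}$$

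*Moreover,*

$$\lambda_\star\mathbf I-\mathcal V=\frac1g\sum_{i,b}\mathbb E\frac{w_{ib}w_{ib}^\top}{\rho_i}+\sum_i\mathcal T_i,\tag{15}$$

*where $c_0^{-1}V_i(m)\preceq\mathcal T_i\preceq c_0V_i(m)$ for a constant $c_0$ independent of the design.*

*(b) Suppose a plan has step functions $x_{ib}$, and $V_i(b)\succ0$ whenever $x_{ib}\ne0$. Then it arises from a design with equality in (14), where $\delta_i=0$ and terms with $x_{ib}=0$ are omitted.*

*Proof.* (a) Fix $i$, and list first the steps that it does not own. By (4),

$$M_i(h)=\begin{pmatrix}\mathbf I&L(h)^\top\\L(h)&L(h)L(h)^\top+T(h)\end{pmatrix},$$

with $T\succ0$, $\mathbb EL=0$ and $\mathbb ET=\mathbf I-\mathbb ELL^\top$. The column $l_b$ of $L$ is supported on the owned steps with index below $b$.

Let $T_b=\mathbf I-\sum_{a\le b,\,o(a)\ne i}\mathbb E\,l_al_a^\top$. Let $U_b$ consist of the owned rows of $U$, with those of index above $b$ set to zero. Define $x_{ib}=U_b^\top l_b$. Then $V_i(b)=U_b^\top T_bU_b\succeq0$.

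By concavity, $-\mathbb E\ln\det M_i=-\mathbb E\ln\det T\ge-\ln\det T_m$. Telescoping this determinant and applying (12) at each step gives (14).

Next, since $u_b+x_{ib}=\rho_iu_b+w_{ib}$,

$$U^\top M_iU=\sum_{b:\,o(b)\ne i}(\rho_iu_b+w_{ib})(\rho_iu_b+w_{ib})^\top+U_m^\top TU_m .$$

Multiply by $\omega_i-h_i=1/(g\rho_i)$ and take expectations. The cross terms vanish because $\mathbb Ew_{ib}=0$. Summing over $i$ counts each $u_bu_b^\top/g$ exactly $I-1$ times. This gives (15) with $\mathcal T_i=\mathbb E[(\omega_i-h_i)U_m^\top TU_m]$. The bounds on $\mathcal T_i$ hold because $\omega_i-h_i$ is bounded above and away from zero.

(b) Define recursively $l_b=T_{b-1}U_bV_i(b-1)^{-1}x_{ib}$, with $l_b=0$ if $x_{ib}=0$. This column has mean zero and the required support, and $U_b^\top l_b=x_{ib}$. The eigenvalues of $T_{b-1}^{-1}T_b$ other than $1$ are those of $V_i(b-1)^{-1}V_i(b)$. So $T_b\succ0$, and the determinant ratios agree. Taking $T(h)\equiv T_m$ completes the design. ∎

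**Lemma 2.** *Let $F\succ0$ and $S$ be continuous, piecewise smooth paths of real symmetric matrices. Put $Y=F^{-1/2}SF^{-1/2}$, $\Theta=\operatorname{tr}\arctan Y$, and $(F+\mathrm iS)^{-1}=A-\mathrm iB$ with $A,B$ real. Then*

$$A\succ0,\qquad A+BA^{-1}B=F^{-1},\qquad\Theta'=\operatorname{tr}(AS')-\operatorname{tr}(BF').$$

*Proof.* We have $A=F^{-1/2}(\mathbf I+Y^2)^{-1}F^{-1/2}$ and $B=F^{-1/2}Y(\mathbf I+Y^2)^{-1}F^{-1/2}$, which give the first two claims. The function $\Theta$ is a continuous argument of $\det(F+\mathrm iS)$. So $\Theta'=\operatorname{Im}\operatorname{tr}[(A-\mathrm iB)(F'+\mathrm iS')]$. ∎

## APPENDIX C. PROOF OF THEOREM 1

By Proposition 1 with $\zeta=o(\varepsilon)$, it suffices to find the least cost of a design with $\operatorname{tr}(\lambda_\star\mathbf I-\mathcal V)\le\varepsilon$. Put

$$Q=\sum_{k=1}^Kk^2,\qquad\kappa_i=\mathbb E(\rho_i-1)^2=\frac{p_i}{1-p_i}.$$

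We show that this least cost is $(1+o(1))\frac\pi2\Sigma^2\sqrt{Q/(\Gamma\varepsilon)}$.

### C.1. Lower bound

Order the eigenvalues of $\lambda_\star\mathbf I-\mathcal V$ increasingly. For some $k$, the $k$th is at most $t^2:=k^2\varepsilon/Q$. Restricting $U$ to the first $k$ eigenvectors gives a design with $k$ columns, the same cost, and $\lambda_\star\mathbf I-\mathcal V\preceq t^2\mathbf I$. It remains to prove

$$\Psi\ge(1-o(1))\frac{\pi k\,\Sigma^2}{2t\sqrt\Gamma}\qquad(t\to0).\tag{16}$$

The idea is that a phase $\Theta$ must advance by almost $k\pi$, and that the cost limits its speed.

**Step 1: Buffer dynamics.** Take the plan of Lemma 1. Regard $o$, $u$ and $w_i$ as constant on each time interval $(b-1,b]$, and interpolate the buffers linearly. Integrals are over $[0,m]$. Fix $\delta>0$. Implicit constants may depend on $\delta$, $K$ and the laws $\mu_i$, but not on the design.

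Define

$$e=\sum_i\mathbb E\|w_i\|^2,\qquad\eta_i=(1-p_i)\,\mathbb E[\rho_iw_i],\qquad c_i=\frac{\gamma_i}{1-p_i}.$$

By (15), $\int e=O(t^2)$ and $V_i(m)=O(t^2)$. Hence $\int\|u\|\|\eta_i\|=O(t)$.

Since $\mathbb Ew_i=0$, we may replace $\rho_i$ by $\rho_i-\mathbb E\rho_i^2$ in the definition of $\eta_i$. We also have $\mathbb E[\rho_i(\rho_i-\mathbb E\rho_i^2)^2]=\mathbb E\rho_i^3-(\mathbb E\rho_i^2)^2$. The Cauchy–Schwarz inequality therefore gives $\eta_i\eta_i^\top/c_i\preceq g^{-1}\mathbb E[w_iw_i^\top/\rho_i]$. By (15),

$$\int\sum_i\eta_i\eta_i^\top/c_i\preceq t^2\mathbf I.\tag{17}$$

Let $F_i=V_i/\kappa_i+\delta t\,\mathbf I$ and $F=\sum_ip_iF_i$. Expanding $\mathbb Ex_ix_i^\top$ gives

$$p_iF_i'=(1_{o=i}-p_i)\,uu^\top-u\eta_i^\top-\eta_iu^\top+O(e).\tag{18}$$

The first terms cancel when we sum over $i$. So $F$ has total variation $O(t)$, and $\delta t\,\mathbf I\preceq F_i\preceq O(t)\mathbf I$ throughout. At both endpoints, $F_i=\delta t\,\mathbf I+O(t^2)$.

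**Step 2: The cost.** Let $R_i$ be half the total decrease of $\ln\det F_i$. By (14), $\Psi\ge\sum_iR_i$. The total increase of $\ln\det F_i$ differs from its total decrease by $O(1)$. Computing each of them from (18) gives

$$2R_i=\int_{o\ne i}u^\top F_i^{-1}u+O(1),\qquad2R_i=\frac1{\kappa_i}\int_{o=i}u^\top F_i^{-1}u+O(1).$$

Averaging these with weights $1-p_i$ and $p_i$ yields $2R_i=(1-p_i)\int u^\top F_i^{-1}u+O(1)$. Now apply (13) to the vectors $s_iu$ and the matrices $p_iF_i$:

$$2\Psi\ge\Sigma^2\int u^\top F^{-1}u-O(1).\tag{19}$$

**Step 3: The phase.** Put $\nu=t(\sqrt{\Gamma+\delta}+\sqrt\delta)/\Gamma$, so that $\nu\Gamma-t^2/\nu=2\sqrt\delta\,t$. Define

$$S(0)=-\sqrt\delta\,t\,\mathbf I,\qquad S'=\nu\Gamma\,uu^\top-\frac1\nu\sum_i\frac{\eta_i\eta_i^\top}{c_i}.$$

By (17), $S$ has total variation $O(t)$ and $S(m)\succeq\sqrt\delta\,t\,\mathbf I$. In the notation of Lemma 2,

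$$\Theta(m)-\Theta(0)\ge2k\arctan(\delta^{-1/2})-o(1).\tag{20}$$

Let $H=BA^{-1}B$. Use Lemma 2 and (18), and complete the square in each $\eta_i$, recalling that the owner has $\eta_i=0$:

$$\begin{aligned}\Theta'&=\nu\Gamma\,u^\top Au+\sum_{i\ne o}\Big(2\eta_i^\top Bu-\frac{\eta_i^\top A\eta_i}{\nu c_i}\Big)+O(e/t)\\&\le\nu\Gamma\,u^\top Au+\nu\sum_{i\ne o}c_i\,u^\top Hu+O(e/t)\\&=\nu\Gamma\,u^\top F^{-1}u-\nu\sum_ic_i(1_{o=i}-p_i)\,u^\top Hu+O(e/t).\end{aligned}$$

The last line uses $\sum_ic_i(1-p_i)=\Gamma$.

The path $(F/t,S/t)$ has bounded variation and stays in a compact set on which $F/t\succeq\delta\mathbf I$. So $H$ has norm and total variation $O(1/t)$. By (18) and integration by parts,

$$\int(1_{o=i}-p_i)\,u^\top Hu=p_i\int\operatorname{tr}(HF_i')+O(1)=O(1).$$

Thus $\Theta(m)-\Theta(0)\le\nu\Gamma\int u^\top F^{-1}u+O(t)$. Combining this with (19) and (20),

$$\liminf_{t\to0}\,t\Psi\ge\frac{k\,\Sigma^2\arctan(\delta^{-1/2})}{\sqrt{\Gamma+\delta}+\sqrt\delta}.$$

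Letting $\delta\to0$ proves (16).

### C.2. Upper bound

We build a plan from shifted copies of the first $K$ sine modes. Fix a large integer $n$, and let $L\to\infty$. Below, $O(\cdot)$ is uniform in $n$ and $L$, while $O_n(\cdot)$ may depend on $n$.

Define $\psi_r\in\mathbb R^K$ by $\psi_r(k)=\sqrt{2/L}\sin(\pi kr/L)$ for integers $0\le r\le L$, and $\psi_r=0$ otherwise. With $\nabla\psi_r=\psi_r-\psi_{r-1}$,

$$\sum_r\psi_r\psi_r^\top=\mathbf I,\qquad\|\nabla\psi_r\|=O(L^{-3/2}),\qquad\sum_r\|\nabla\psi_r\|^2=(1+o(1))\frac{\pi^2Q}{L^2}.$$

**Parameters.** The function that gives equality in the Cauchy–Schwarz step above is

$$\phi_i=\frac{\kappa_i\,\rho_i(\rho_i-\mathbb E\rho_i^2)}{\mathbb E\rho_i^3-(\mathbb E\rho_i^2)^2}.$$

It satisfies

$$\mathbb E\phi_i=0,\qquad\mathbb E[(\rho_i-1)\phi_i]=\kappa_i,\qquad\frac{1-p_i}g\,\mathbb E\frac{\phi_i^2}{\rho_i}=\frac{s_i^4}{\gamma_i}.$$

So we can write $\phi_i=(\rho_i-1)+\beta_i\chi_i$, where $\chi_i$ is orthogonal to $1$ and $\rho_i$, and $\mathbb E\chi_i^2=\kappa_i$. If $\phi_i=\rho_i-1$, take $\beta_i=0$ and $\chi_i=0$ instead.

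Put $d_i=\Sigma\gamma_i/(\Gamma s_i^2)$, and define integer shifts

$$d_i^\pm=\lfloor nd_i(1\pm\beta_i)\rfloor,\qquad a_i=\lfloor n(1-p_i)(d_i-1/s_i)\rfloor .$$

Since $\sum_is_i^2d_i=\Sigma$, we have $\sum_ip_ia_i=O(1)$.

**The plan.** First give each node $K$ steps whose vectors $u$ are $L^{-5/4}$ times the coordinate vectors, with all $x=0$. This puts $L^{-5/2}\mathbf I$ in every buffer.

Then run rounds $r$, in each of which every node $j$ owns one step. At that step, set $u=\sqrt{p_j}\,\psi_{r-a_j}$. For $i\ne j$, write $\psi^\pm=\psi_{r-a_j-d_i^\pm}$ and set

$$x_i=\sqrt{p_j}\Big[(\rho_i-1)\frac{\psi^++\psi^-}2+\chi_i\frac{\psi^+-\psi^-}2\Big].$$

Use $L+O(n)$ rounds, enough to include every nonzero term. Then

$$\frac{\mathbb E\,x_ix_i^\top}{\kappa_i}=\frac{p_j}2\big(\psi^+\psi^{+\top}+\psi^-\psi^{-\top}\big).\tag{21}$$

Over all rounds, $V_i/\kappa_i$ gains and loses exactly $(1-p_i)\mathbf I$. So $V_i(m)=L^{-5/2}\mathbf I$. Multiplying all $u$ and $x$ by $(1+IL^{-5/2})^{-1/2}$ restores $\sum uu^\top=\mathbf I$. This leaves the cost unchanged and multiplies the gap by $1+o(1)$, so we ignore it below.

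**Its cost.** At any step of round $r$,

$$\frac{V_i}{\kappa_i}=\frac{L^{-5/2}}{\kappa_i}\mathbf I+\sum_{|y-r|=O(n)}v_y\,\psi_y\psi_y^\top,$$

with bounded signed weights $v_y$. Their total is

$$W_i=\sum_{j\ne i}p_j(a_j+nd_i-a_i)+O(1)=\frac{n(1-p_i)}{s_i}+O(1).$$

Fix $z$ within $O(n)$ of $r$. Each $\psi_y$ in the sum differs from $\psi_z$ by $O_n(L^{-3/2})$. Using $\psi d^\top+d\psi^\top\succeq-\psi\psi^\top-dd^\top$, the sum is at least $(W_i-1)\psi_z\psi_z^\top-O_n(L^{-3})\mathbf I$.

For large $L$, the term of order $L^{-5/2}$ absorbs this error. Hence $V_i\succ0$ and $\psi_z^\top(V_i/\kappa_i)^{-1}\psi_z\le1/(W_i-1)$.

Each logarithm in (14) is at most $\operatorname{tr}(V_i(b)^{-1}\mathbb Ex_ix_i^\top)$, which is at most $p_j/(W_i-1)$ by (21). Summing over steps and nodes,

$$\Psi\le\big(1+O(1/n)+o(1)\big)\frac{L\Sigma}{2n}.$$

**Its gap.** For $d=O(n)$, we have $\sum_r\|\psi_{r-d}-\psi_r+d\,\nabla\psi_r\|^2=O_n(L^{-3})$. So, up to errors of that total squared size, the step of node $j$ in round $r$ has

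$$w_i=-\sqrt{p_j}\,\big(nd_i\phi_i+O(1)\big)\nabla\psi_{r-a_j}.$$

The initial steps and the terms $\mathcal T_i$ contribute $O(L^{-5/2})$ to (15). Since $\sum_is_i^4d_i^2/\gamma_i=\Sigma^2/\Gamma$,

$$\operatorname{tr}(\lambda_\star\mathbf I-\mathcal V)=\big(1+O(1/n)+o(1)\big)\frac{n^2\Sigma^2}\Gamma\cdot\frac{\pi^2Q}{L^2}.$$

Finally, replace each $x_{ib}$ by its averages over sufficiently short cells. The buffers can only increase, and the cost and gap change arbitrarily little. Lemma 1(b) then gives a design.

Choose $L$ just large enough to make the gap at most $\varepsilon$. The cost is at most $(1+O(1/n)+o(1))\frac\pi2\Sigma^2\sqrt{Q/(\Gamma\varepsilon)}$. Letting $n\to\infty$ completes the proof. ∎

## APPENDIX D. PROOF OF THEOREM 2

Steps are again numbered in order of transmission. Here $M_i(1)=\mathbf I+C_i$ and $M_i(0)=\mathbf I-C_i$, with $\|C_i\|<1$. Therefore

$$\Psi=-\tfrac14\sum_{i=1}^2\ln\det(\mathbf I-C_i^2),\qquad\mathcal V=\mathbf I+\tfrac12U^\top(C_1+C_2)U .$$

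By Proposition 1 and continuity in $\theta$, it suffices to show that the infimum of $\Psi$ subject to $\mathcal V\succeq(1+\sin\theta)\mathbf I$ is $K\theta\tan\theta$.

### D.1. Lower bound

Replacing $U$ by leading eigenvectors, we may assume that $\frac12(C_1+C_2)U=UW$, with $W$ diagonal and $W\succeq\sin\theta\,\mathbf I$.

By (4), row $a$ of $C_1$ is supported on $\mathcal A_a=\{b:o(\max\{a,b\})=1\}$, and row $a$ of $C_2$ on the complement. List the rows owned by node 2 in decreasing order, followed by those owned by node 1 in increasing order. Along this list, the sets $\mathcal A_a$ increase.

Give each row a unit time interval, in this order. On the interval of row $a$, let $y^\top$ and $z^\top$ be row $a$ of $C_1U$ and $C_2U$. Let $U_a$ be $U$ with the rows outside $\mathcal A_a$ set to zero. For $x$ in this interval, define

$$F_1(x)=U_a^\top U_a-\int_0^xyy^\top,\qquad F_2(x)=\mathbf I-U_a^\top U_a-\int_x^mzz^\top .$$

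Build $\mathbf I-C_1^2$ from $\mathbf I$ by subtracting the outer products of the rows of $C_1$, continuously and in the listed order. Because the supports are nested, $F_1(x)$ is $U_a^\top TU_a$, where $T$ is the matrix reached at time $x$. The same holds for $F_2$, with $U-U_a$ and the opposite order.

In particular, $F_1,F_2\succeq0$, and

$$F=F_1+F_2=\mathbf I-\int_0^xyy^\top-\int_x^mzz^\top$$

is continuous and positive definite. Applying (12) to each row gives, for every $\delta>0$,

$$4\Psi\ge\int\Big[y^\top(F_1+\delta\mathbf I)^{-1}y+z^\top(F_2+\delta\mathbf I)^{-1}z\Big].$$

Put $v=(y+z)/2$ and $\eta=(y-z)/2$. Using (13) and letting $\delta\to0$,

$$\Psi\ge\int v^\top F^{-1}v.\tag{22}$$

We have $\int vv^\top=W^2$ and $F'=-2(v\eta^\top+\eta v^\top)$. Also,

$$F(0)+F(m)=2\Big(\mathbf I-W^2-\int\eta\eta^\top\Big).$$

Define

$$S(0)=-\tan\theta\,F(0),\qquad S'=2\cot\theta\,vv^\top-2\tan\theta\,\eta\eta^\top .$$

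Since $\cot^2\theta\,W^2\succeq\mathbf I-W^2$, we get $S(m)\succeq\tan\theta\,F(m)$. So the phase of Lemma 2 rises from $-K\theta$ to at least $K\theta$. Completing the square in $\eta$,

$$\Theta'=2\cot\theta\,v^\top Av-2\tan\theta\,\eta^\top A\eta+4\eta^\top Bv\le2\cot\theta\,v^\top F^{-1}v .$$

Integrating and using (22) gives $\Psi\ge K\theta\tan\theta$.

### D.2. Upper bound

Block-diagonal designs add their costs, so it suffices to treat $K=1$. Write $s=\sin\theta$, $c=\cos\theta$ and $a=\theta/c$. On $L^2[-a,a]$, consider the kernels

$$C_1(x,y)=e^{-s|x+y|}1_{x+y>0},\qquad C_2(x,y)=e^{-s|x+y|}1_{x+y<0}.$$

Order the points by $|x|$, and let node 1 own the positive ones. The kernels then have the zero pattern in (4).

**Value.** Take $u(x)=\cos(cx)$. Since $u$ is even, $(C_1+C_2)u=\int e^{-s|x-y|}u(y)\,dy$. This is the unique solution of

$$-v''+s^2v=2su,\qquad v'(\pm a)=\mp s\,v(\pm a).$$

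The function $2su$ solves this problem. Hence the value is $1+s$.

**Cost.** Up to a reflection, each $C_i$ is the Volterra operator with kernel $e^{-s(x-y)}1_{x>y}$. So the reciprocals of the eigenvalues of $C_i^2$ are the eigenvalues $z$ of

$$-v''+s^2v=zv,\qquad v(-a)=0,\qquad(v'+sv)(a)=0 .$$

These are the zeros, all simple, of

$$D(z)=\cos(2ak)+s\,\frac{\sin(2ak)}k,\qquad k=\sqrt{z-s^2}.$$

The function $D$ is positive on $[0,s^2]$. For $0<k\le c$, it has the sign of $\sin(2ak+\arctan(k/s))$, whose argument lies in $(0,\theta+\pi/2]$. So $D>0$ on $[0,1]$, and $\|C_i\|<1$.

Since $D$ is entire of order $1/2$, Hadamard's factorization gives

$$\det(\mathbf I-C_i^2)=\frac{D(1)}{D(0)}=\frac{\cos2\theta+\tan\theta\sin2\theta}{e^{2as}}=e^{-2\theta\tan\theta}.$$

The cost is therefore $\theta\tan\theta$.

To obtain finite designs, compress the kernels to step functions on $2n$ equal intervals, and delete the entries that join an interval to its mirror image. The resulting matrices satisfy (4) and converge to $C_1,C_2$ in Hilbert–Schmidt norm. With $U$ the normalized projection of $u$, their costs and values converge to $\theta\tan\theta$ and $1+\sin\theta$. ∎
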